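# The Price of Positive Weights in Particle Filters for Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters for diffusions can avoid time-discretisation by using random weights which are positive and unbiased. Positivity is secured through an upper bound $U$ on a potential. When this bound is conservative, the filter of Fearnhead, Papaspiliopoulos and Roberts (2008) with $N$ particles evaluates the potential of the order of $NU$ times. We determine how much of this cost is unavoidable. For a $d$-dimensional signal with bounded observation errors, the least cost of a positive unbiased filter with mean square error $1/N$ is of order $N+U$ if $d=1$, $N+U\log N$ if $d=2$, and $N+UN^{1-2/d}$ if $d\ge3$. It is attained by a new filter built on coalescing Brownian bridges. We also find the optimal order when a Lipschitz constant is known. For a single weight we obtain an exact lower bound, and show that equality in it characterises the Generalised Poisson Estimators.

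## 1 Introduction

The importance weights of a particle filter for a diffusion involve the expectation of $\exp\{-\int g(W_s)\,ds\}$, where $W$ is a Brownian bridge and $g$ is a potential determined by the model. The Random Weight Particle Filter (RWPF) of Fearnhead et al. (2008) replaces this expectation by an estimate. The estimate should be positive, so that particles can be resampled, and unbiased, so that the filter can be used within exact methods such as particle MCMC (Andrieu et al., 2010). Throughout, "positive" allows the value zero.

Unbiasedness alone is provided by the Poisson Estimator (Wagner, 1987; Beskos et al., 2006). Its positive version, the Generalised Poisson Estimator (GPE) of Fearnhead et al. (2008), needs a bound $g\le U$. Jacob and Thiery (2015) showed that a positive unbiased estimator of the exponential of a mean cannot be built from unrestricted real-valued samples. Their results concern existence and do not address cost.

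The bound that can be guaranteed is often far above the values that $g$ takes, and the GPE is then expensive. Existing remedies give up exact unbiasedness. Fearnhead et al. (2010) continue sampling until all weights are positive, which does not yield an unbiased likelihood (see Jin et al., 2022). Jin et al. (2022) truncate negative weights. Misso et al. (2023), who meet the same problem in computer graphics, cap the potential at a progressively increased level. We ask whether the expense is intrinsic to positivity, and in particular whether each particle has to bear it.

It is intrinsic, but the particles can share it. We run the RWPF on the potential capped at a moderate level, and multiply each weight by an indicator which removes the bias. We call the computation of these indicators an *audit*. It uses Brownian bridges which coalesce away from their end-points, so that one evaluation of $g$ serves many particles. The resulting Audited Particle Filter (AuPF) is always positive and unbiased, and the part of its cost which depends on $U$ is sublinear in $N$. Our main result is that no positive unbiased filter, however it chooses its particles and evaluations, improves on this cost by more than a constant factor.

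For a single weight the answer is exact. Theorem 1 of Fearnhead et al. (2008) optimises within the family of GPEs. We show that this family is optimal among all positive unbiased estimators, and is characterised by its optimality. Our lower bounds start from the idea, due to Jacob and Thiery (2015), of altering the input where the algorithm has not looked. The coalescence is obtained from a version of the layered multishift coupling of Wilson (2000).

The lower bounds treat $g$ as a function which can be evaluated, and about which only bounds on its size and slope are known. They do not cover methods which exploit a formula for $g$, or its relation to the drift. The sharp orders for filters assume bounded observation errors and a fixed number of observations.

Section 2 sets out the model and the measure of cost. Section 3 presents the AuPF and its optimality, and Section 4 treats a single weight and the likelihood. Section 5 compares the available filters and Section 6 discusses open questions. Proofs are in the appendices.

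## 2 Signal, data and cost

Consider the $d$-dimensional signal $dX_s=\nabla A(X_s)\,ds+dB_s$ with $X_0\sim p_0$. Suppose that $g=(\|\nabla A\|^2+\nabla^2A)/2-l\ge0$ for a constant $l$. Write $\mathcal N_t$ for the $\mathrm N(0,tI)$ density. The transition density over unit time is $\mathcal N_1(z-x)e^{A(z)-A(x)-l}\mu_g(x,z)$, where
$$\mu_g(x,z)=\mathbb E\exp\Big\{-\int_0^1g(W_s)\,ds\Big\}$$
and $W$ is a Brownian bridge from $x$ to $z$ (Beskos et al., 2006).

Observations $y_i$ with densities $f(y_i\mid X_i)$ are made at times $i=1,\dots,n$. Put $G_i(x,z)=f(y_i\mid z)e^{A(z)-A(x)-l}$. The unnormalised filtering distribution is
$$\gamma_i(\varphi)=\mathbb E\Big[\varphi(W_i)\prod_{k=1}^iG_k(W_{k-1},W_k)\exp\Big\{-\int_0^ig(W_s)\,ds\Big\}\Big],\tag{1}$$
where now $W$ is a Brownian motion started from $p_0$. The likelihood is $\gamma_n(1)$.

We take (1) as the problem, with $p_0$ and the $G_i$ known and $g$ as the input. For some cube $K=[-D,D]^d$ we assume that:

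i) $p_0(K)=1$, and $G_i(x,z)=0$ for $z\notin K$;

ii) each $G_i$ is bounded on $K\times K$;

iii) $\gamma_{n-1}(1)>0$, and $G_n$ is bounded away from zero on $K\times K_0$ for some half-open cube $K_0\subset K$ of side $a\in(0,1/2]$.

An example is the sine diffusion, with drift $\sin x$, started from a fixed point and observed with uniformly distributed errors.

Distances are measured in the maximum norm $|\cdot|$. Let $\mathcal G(U,\Lambda)$ be the set of continuous $g:\mathbb R^d\to[0,U]$ with Lipschitz constant at most $\Lambda\in(0,\infty]$, and let $\mathcal G(U)=\mathcal G(U,\infty)$.

An *algorithm* draws a random seed and evaluates $g$ at points $\xi_1,\dots,\xi_\kappa$. Each point, the decision to stop and the output are measurable functions of the seed and the values already seen. We require $\kappa<\infty$ almost surely for each admissible $g$, and write $\Xi=\sum_j\delta_{\xi_j}$.

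A *filter* is an algorithm which returns a finitely supported measure $\hat\gamma_n$. It is *proper* on a class $\mathcal G$ if, for every $g\in\mathcal G$, we have $\hat\gamma_n\ge0$ almost surely and $\mathbb E_g\hat\gamma_n=\gamma_n$. We assess it by
$$\mathrm{MSE}(g)=\sup_{|\varphi|\le1}\mathbb E_g\{\hat\gamma_n(\varphi)-\gamma_n(\varphi)\}^2,\qquad \mathrm{Cost}(g)=\mathbb E_g[\kappa+\text{number of atoms of }\hat\gamma_n].$$

Our results are expressed through
$$\ell(N)=\int_0^1\min(N,s^{-d/2})\,ds=\begin{cases}2-1/N,&d=1,\\ 1+\log N,&d=2,\\ (dN^{1-2/d}-2)/(d-2),&d\ge3,\end{cases}$$
and
$$\tau(r)=r^d\ell(r^{-d}),\qquad U_*=\min\Big[U,\ \inf_{0<r\le1}\{\Lambda r+1/\tau(r)\}\Big].\tag{2}$$
Here $\tau(r)$ is the order of the time spent up to time 1 by a Brownian motion in a cube of side $r$ containing its starting point. If $\Lambda=\infty$ then $U_*=U$. For large finite $\Lambda$ the infimum in (2) has order $\Lambda^{1/2}$, $\Lambda^{2/3}(\log\Lambda)^{-1/3}$ or $\Lambda^{2/3}$, according as $d=1$, $d=2$ or $d\ge3$.

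We fix a *working level* $\lambda\in(0,U]$, which represents the size that $g$ is expected, but not guaranteed, to have. Positive constants $c,C$ may depend on $\lambda$, on $d,n,p_0,G_i,K,K_0$ and on the proposals below. They never depend on $N\ge2$, $U$, $\Lambda$ or $g$.

## 3 Audited particle filter

Given $(x,z)$, simulate a Brownian bridge $W$ from $x$ to $z$ and a Poisson process $\Psi$ of rate $\lambda$ on $[0,1]$. The Poisson Estimator
$$P=\prod_{s\in\Psi}\{1-(g\wedge\lambda)(W_s)/\lambda\}\tag{3}$$
lies in $[0,1]$, uses $\lambda$ evaluations on average, and has mean $\mu_{g\wedge\lambda}(x,z)$. It remains to estimate the ratio $\mu_g/\mu_{g\wedge\lambda}$. If our estimates of this ratio equal 1 whenever $g\le\lambda$, then for such $g$ no accuracy is lost by making them strongly dependent across particles.

### 3.1 Coalescing Brownian bridges

The dependence is supplied by the following lemma. The construction, which is explicit, is in Appendix A.

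**Lemma 1.** *For any $N$ pairs $(x_j,z_j)\in K\times K$, Brownian bridges $W^j$ from $x_j$ to $z_j$ on $[0,1]$ can be simulated jointly so that:*

*(a) the number $\#_s$ of distinct points among $W^1_s,\dots,W^N_s$ satisfies $\mathbb E\int_0^1\#_s\,ds\le C\ell(N)$;*

*(b) for $0<\varepsilon\le1$, the expected number of cubes of a grid of side $\varepsilon$ which are visited by some $W^j$ is at most $C\ell(N)/\tau(\varepsilon)$.*

### 3.2 Simulation of weights

The audit assigns an indicator $I_j$ to each pair $(x_j,z_j)$. It runs the rejection step of the Exact Algorithm (see Beskos et al., 2006) for all pairs at once. Initially every $j$ is undecided.

**Audit**

- **A1** Simulate new bridges as in Lemma 1, and one independent unit-rate Poisson process $\Phi$ on $[0,1]\times[0,U]$.
- **A2** For each undecided $j$ find $\Phi_j=\{(s,v)\in\Phi:v<g(W^j_s)\}$.
- **A3** For each such $j$, if $\Phi_j$ has a point with $v\le\lambda$ leave $j$ undecided; otherwise set $I_j=1\{\Phi_j=\emptyset\}$. Return to A1 if any $j$ is undecided.

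In A2, particles whose bridges are at the same point $y$ share a single comparison of $v$ with $g(y)$. When $U_*<U$ we save further evaluations as follows. Choose $\varepsilon\le1$ with $\Lambda\varepsilon+1/\tau(\varepsilon)\le2U_*$, and let $y'$ be the centre of the grid cube of side $\varepsilon$ containing $y$. The value $g(y')$ is computed when first needed and then stored. It settles the comparison unless $|v-g(y')|\le\Lambda\varepsilon/2$, and only in that case is $g(y)$ evaluated.

Choose strictly positive proposal densities $q_i(\cdot\mid x)$ on $K$ such that
$$h_i(x,z)=G_i(x,z)\,\mathcal N_1(z-x)/q_i(z\mid x)\le H$$
on $K\times K$, for some constant $H$. Uniform proposals will do.

**Audited Particle Filter (AuPF)**

- **F0** Let $\hat\gamma_0$ be the empirical measure of $N$ draws from $p_0$.

For $i=1,\dots,n$, put $Z=\hat\gamma_{i-1}(1)$. If $Z=0$ return the zero measure. Otherwise:

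- **F1** independently for $j=1,\dots,N$, draw $x_j\sim\hat\gamma_{i-1}/Z$ and $z_j\sim q_i(\cdot\mid x_j)$;
- **F2** simulate $P_j$ from (3), independently for each pair;
- **F3** obtain $I_1,\dots,I_N$ from one audit, independently of F2;
- **F4** set $\hat\gamma_i=(Z/N)\sum_jh_i(x_j,z_j)P_jI_j\,\delta_{z_j}$.

### 3.3 Theoretical properties

Let
$$\eta(g)=\sup_{x,z\in K}\mathbb E\int_0^1\{g(W_s)-\lambda\}^+ds,$$
where $W$ is the bridge from $x$ to $z$. This vanishes if $g\le\lambda$. The next two theorems are proved in Appendices B and D.

**Theorem 1.** *The AuPF is proper on $\mathcal G(U,\Lambda)$. For every $g$ in this class,*
$$\mathrm{Cost}(g)\le C\{N+U_*\ell(N)\},\qquad \mathrm{MSE}(g)\le2(n+1)H^{2n}\{N^{-1}+\eta(g)\}.$$
*If $g\le\lambda$, then every $I_j$ equals 1 and the output is that of the RWPF with weights (3).*

**Theorem 2.** *Let $U\ge2\lambda$, and consider any filter which is proper on $\mathcal G(U,\Lambda)$. At every $g\in\mathcal G(\lambda,\Lambda/2)$ for which $\mathrm{MSE}(g)\le1/N$,*
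$$\mathrm{Cost}(g)\ge c\{N+U_*\ell(N)\}.$$

The optimal cost is therefore of order $N+U_*\ell(N)$. The lower bound holds at each individual potential. It applies, for instance, to a filter which is designed for $g\equiv0$ and then run on $g\equiv0$.

The working level need not be guessed. Take a dense sequence $\zeta_1,\zeta_2,\dots$ in $\mathbb R^d$ and use
$$\lambda_N=\min\{U,\ 1+\lfloor\max_{k\le N}g(\zeta_k)\rfloor\},$$
in the spirit of the empirical suprema of Caffo et al. (2002). The filter is proper for every $N$, because Theorem 1 holds for every level. For each $g$, the level $\lambda_N$ is eventually constant, with a value between $\sup g$ and $1+\sup g$. From then on the AuPF coincides with a fixed RWPF, so the central limit theorem of Fearnhead et al. (2008) applies unchanged.

## 4 Optimality of Generalised Poisson Estimators

In this section the class is $\mathcal G(U)$, and Theorems 3 and 4 do not need assumptions i)–iii). Let $\mathbb M$ be a finite non-zero measure on continuous paths $w:[0,t]\to\mathbb R^d$. Assume that almost every path has $w_s\ne w_{s'}$ for Lebesgue-almost all $(s,s')$. We wish to estimate
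$$\mu(g)=\int\exp\Big\{-\int_0^tg(w_s)\,ds\Big\}\,\mathbb M(dw).$$
Both $\mu_g(x,z)$ and the likelihood $\gamma_n(1)$ have this form. An algorithm with output $R$ is a *proper estimator* if $R\ge0$ and $\mathbb E_gR=\mu(g)$ for all $g\in\mathcal G(U)$.

Expanding the exponential gives
$$\mu(g)=e^{-Ut}\sum_{k\ge0}\frac1{k!}\int\!\!\int_{[0,t]^k}\prod_{j=1}^k\{U-g(w_{s_j})\}\,ds\,\mathbb M(dw)=\int\prod_{y\in\xi}\{U-g(y)\}\,\nu(d\xi).\tag{4}$$
Here $\nu$ is the measure on finite configurations induced by $\xi=\{w_{s_1},\dots,w_{s_k}\}$, and it does not depend on $g$. By a GPE we mean an importance sampling estimator of the last integral. Fearnhead et al. (2008) draw $k$ from an arbitrary distribution and the times uniformly. We allow any proposal for the configuration.

Let $Q_g(dw)=\mu(g)^{-1}e^{-\int g(w_s)ds}\,\mathbb M(dw)$. When $\mathbb M$ is a Brownian bridge measure, $Q_g$ is the law of the diffusion bridge. Define a point process $\Pi_g$ by drawing $w\sim Q_g$ and recording its positions at the times of a Poisson process of rate $U-g(w_s)$. These positions are almost surely distinct, and comparison with (4) gives
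$$\prod_{y\in\xi}\{U-g(y)\}\,\nu(d\xi)=\mu(g)\,\mathrm P(\Pi_g\in d\xi).\tag{5}$$

For a proper estimator define the *weighted law* $\tilde{\mathrm P}_g$ by $d\tilde{\mathrm P}_g=R\,d\mathrm P_g/\mu(g)$. It describes a run selected in proportion to its weight. By (5), the evaluation points of every GPE have the law of $\Pi_g$ under $\tilde{\mathrm P}_g$. The following theorem, proved in Appendix E, shows that no proper estimator uses fewer.

**Theorem 3.** *Let $R$ be a proper estimator.*

*(a) For every $g\in\mathcal G(U)$, every open or closed set $B$ and every $p\in(0,1)$,*
$$\tilde{\mathbb E}_g(1-p)^{\Xi(B)}\le\mathbb E(1-p)^{\Pi_g(B)}.$$
*In particular,*
$$\frac{\mathbb E_g[R\kappa]}{\mathbb E_g[R]}\ \ge\ \mathbb E_{Q_g}\int_0^t\{U-g(w_s)\}\,ds.\tag{6}$$

*(b) Equality holds in (6) for all $g\in\mathcal G(U)$ if and only if, for all such $g$, the law of $\Xi$ under $\tilde{\mathrm P}_g$ is that of $\Pi_g$.*

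By (5), the condition in (b) says that $\mathbb E_g[R\mid\Xi]$ is the importance weight for (4), with the law of $\Xi$ as proposal. So, up to extra noise and an adaptive choice of proposal, the GPEs are the only estimators which attain (6).

The efficiency of an importance weight is governed by its expected cost times its relative second moment. We allow a fixed overhead $\beta$ for each run. The proof of the next result is in Appendix F.

**Theorem 4.** *For every proper estimator, every $g\in\mathcal G(U)$ and every $\beta\ge0$,*
$$(\beta+\mathbb E_g\kappa)\,\frac{\mathbb E_gR^2}{\mu(g)^2}\ \ge\ \Big(\mathbb E\sqrt{\beta+|\Pi_g|}\Big)^2,\tag{7}$$
*where $|\Pi_g|$ is the number of points of $\Pi_g$. If $\beta>0$ and $g_0\in\mathcal G(U)$ is everywhere below $U$, then some GPE attains equality at $g=g_0$.*

The optimal proposal depends on $g_0$, so it serves as a benchmark. It is a reweighting of the zero-variance proposal, whose analogue for a fixed path appears in d'Eon and Novák (2021).

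### 4.1 Estimation of the likelihood

If only the likelihood is needed, it is enough to audit one path. Run F0–F4 with all $I_j$ set to 1. Select one final particle in proportion to its weight. Let $W^*$ be the concatenation of the bridges used in (3) by this particle and its ancestors. Let $I$ indicate that an independent unit-rate Poisson process on $[0,n]\times[\lambda,U]$ has no point $(s,v)$ with $v<g(W^*_s)$. Return $\hat\gamma_n(1)I$, or zero if all weights vanish. This is an importance sampling correction of an approximate model, of the kind studied by Vihola et al. (2020).

**Theorem 5.** *This is a proper estimator of $\gamma_n(1)$, and it equals the RWPF estimate if $g\le\lambda$. The correction uses at most $n(U-\lambda)$ evaluations on average, whatever $N$ and $d$. Conversely, at every $g\le\lambda$, any proper estimator of $\gamma_n(1)$ with relative variance $v$ satisfies*
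$$\mathbb E_g\kappa\ge\{n(U-\lambda)-1\}/(1+v).$$

For accurate estimators and large $U$, the leading term $nU$ is thus sharp, including its constant.

## 5 Comparison of the filters

Table 1 compares four filters on $\mathcal G(U)$, for large $U$. The middle columns refer to the whole class. The last gives the order of the cost of achieving $\mathrm{MSE}(g)\le1/N$ at a potential $g\le\lambda$.

| Filter | Positive | Unbiased | Cost |
|---|---|---|---|
| Weights (3) without the cap | no | yes | $N$ |
| Weights (3) | yes | no | $N$ |
| RWPF, using (3) with $\lambda$ replaced by $U$ | yes | yes | $NU$ |
| AuPF (optimal) | yes | yes | $N+U\ell(N)$ |

*Table 1: Cost of filtering with a conservative bound.*

Either requirement can be met alone at a cost which does not involve $U$. The third row cannot be improved by a better estimator of the individual weights. By (7), each proper weight with bounded relative second moment needs of the order of $U$ evaluations, so sharing between particles is necessary.

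With sharing, the two requirements together cost only a constant factor precisely when $N$ is at least of order $U$ for $d=1$, $U\log U$ for $d=2$, and $U^{d/2}$ for $d\ge3$.

## 6 Discussion

The same integral $\ell(N)$ appears in both bounds. A filter with error $1/N$ resolves about $N$ cubes of side $r\asymp N^{-1/d}$. A path ending in one of them has spent time of order $\tau(r)$ there, and positivity requires this time to be inspected at rate $U$. The total is $NU\tau(r)\asymp U\ell(N)$. In the other direction, bridges followed back for time $s$ from their end-points can be merged into about $\min(N,s^{-d/2})$ paths, so their total duration is of order $\ell(N)$.

We have counted particles and evaluations. Building the coalescing bridges takes a further $O(N\log(2+U))$ roundings on average in each round of the audit. The Lipschitz refinement saves evaluations of $g$, but not the simulation of the points of $\Phi$. Our constants are not optimised, and we have not tested the AuPF numerically.

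The audit remains unbiased without assumption i), but we have not determined the optimal cost for Gaussian observation errors. It would also be interesting to know the price of positivity outside the gradient-drift setting, where exact methods have recently been given by Blanchet et al. (2026).

### Appendix A: Coalescing bridges and proof of Lemma 1

**Construction.** We treat one coordinate and use independent copies for the others. Let $\rho^2\sim\chi^2_3$, and let $\omega$ be independent and uniform on $(0,1)$. For $\sigma>0$ let $T(m)$ be the point of the lattice $2\sigma\rho(\mathbb Z+\omega)$ nearest to $m$.

Given $\rho$, the difference $T(m)-m$ is uniform on $(-\sigma\rho,\sigma\rho)$. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $(-1,1)$, so $T(m)\sim\mathrm N(m,\sigma^2)$. Moreover, $T$ maps an interval of length $L$ to at most $2+L/(2\sigma\rho)$ points. This is a layered multishift coupler in the sense of Wilson (2000).

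Take independent maps $T_k$ with $\sigma_k^2=2^{-k-1}$, common to all pairs $(x,z)$. Put
$$V_0=z,\qquad V_k=T_k\{(x+V_{k-1})/2\},\qquad W_{2^{-k}}=V_k\quad(k\ge1).$$
On $[2^{-k-1},2^{-k}]$, interpolate linearly and add an independent Brownian bridge from 0 to 0, again common to all pairs. Construct $W$ on $[1/2,1]$ symmetrically, with the same $V_1$ and otherwise new randomness. By the midpoint construction of Brownian motion, each $W$ is a Brownian bridge from $x$ to $z$. Only finitely many levels are needed to reveal it at finitely many times.

**Proof of (a).** Set $D_0=2D$ and $D_k=D_{k-1}/2+\sigma_k\rho_k$. Then $|V_k-x|\le D_k$ for all $x,z\in[-D,D]$. By Minkowski's inequality, $\|D_k\|_q\le C_q\sigma_k$ for every $q<\infty$.

The argument of $T_k$ lies within $D_{k-1}/2$ of $[-D,D]$, and that of $T_{k+1}$ lies within $D_k/2$ of $V_k$. Hence the number of values taken by $(V_k,V_{k+1})$ is at most
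$$\Big(2+\frac{2D+D_{k-1}}{2\sigma_k\rho_k}\Big)\Big(2+\frac{D_k}{2\sigma_{k+1}\rho_{k+1}}\Big)\le\frac C{\sigma_k}(1+D_{k-1})\Big(1+\frac{D_k}{\sigma_k}\Big)\Big(1+\frac1{\rho_k}\Big)\Big(1+\frac1{\rho_{k+1}}\Big).$$
The last two factors are independent and lie in $L^{5/2}$. The product of the preceding two is bounded in $L^{10}$. By Hölder's inequality the whole expression has $L^2$ norm at most $C2^{k/2}$.

The coordinates are independent, so the number $n_k$ of distinct $d$-dimensional path pieces on $[2^{-k-1},2^{-k}]$ satisfies
$$\|n_k\|_2\le C\min(N,2^{kd/2}).\tag{8}$$
Since $\sum_{k\ge1}2^{-k-1}\min(N,2^{kd/2})\le\ell(N)$, and the second half of the interval is symmetric, (a) follows.

**Proof of (b).** Write $\tau(\varepsilon,\Delta)=\int_0^\Delta\min(1,\varepsilon^ds^{-d/2})\,ds$. This is increasing and concave in $\Delta$, and $\tau(\varepsilon,1)=\tau(\varepsilon)$. We claim that a Brownian bridge with duration $\Delta$ and displacement $u$ visits on average at most
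$$C(1+|u|^2/\Delta)\,\Delta/\tau(\varepsilon,\Delta)\tag{9}$$
cubes.

By time reversal it suffices to treat the first half of the bridge. Its law has density at most $2^{d/2}$ with respect to Brownian motion with drift $u/\Delta$, so we may consider that process instead. Put $\Delta'=\Delta/(1+|u|^2/\Delta)$. In time $s\le\Delta'$ the drift contributes at most $\sqrt s$. Started in the closure of a cube, the process therefore lies in that cube at time $s$ with probability at least $c\min(1,\varepsilon^ds^{-d/2})$.

By the strong Markov property, the expected time spent in a cube before $2\Delta$ is at least $c\tau(\varepsilon,\Delta')$ times the probability of visiting it before $\Delta$. Summing over cubes, and using $\tau(\varepsilon,\Delta')\ge(\Delta'/\Delta)\tau(\varepsilon,\Delta)$, proves (9).

Let $\mathcal V$ be the expected number of cubes visited by the whole family. Take $\Delta_0=2^{-k_0}\in(N^{-2/d}/2,N^{-2/d}]$. Conditionally on $T_1,\dots,T_{k_0}$, apply (9) to the $n_k$ pieces at each level $1\le k<k_0$, and to the $N$ pieces on $[0,\Delta_0]$. In each coordinate their displacements are at most $D_k+D_{k+1}$ and $D_{k_0}$ respectively. Treat the second half in the same way. By (8), Cauchy–Schwarz and $N\Delta_0\le\ell(N)$,
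$$\mathcal V\le C\ell(N)/\tau(\varepsilon,\Delta_0).$$

We also have $\mathcal V\le C\varepsilon^{-d}$. Indeed, the $D_k$ and the suprema of the added bridges have $L^d$ norms $O(2^{-k/2})$, so all the paths lie in one cube whose side has bounded $d$th moment. Finally,
$$\tau(\varepsilon)\le\tau(\varepsilon,\Delta_0)+\varepsilon^d\int_{\Delta_0}^1s^{-d/2}ds\le\tau(\varepsilon,\Delta_0)+2^{d/2}\varepsilon^d\ell(N).$$
Multiplying by $\mathcal V$, and using one of the two bounds on each term, gives $\tau(\varepsilon)\mathcal V\le C\ell(N)$. ∎

### Appendix B: Proof of Theorem 1

In one round an undecided $j$ is decided with probability $\mu_{g\wedge\lambda}(x_j,z_j)$. It is decided with $I_j=1$ with probability $\mu_g(x_j,z_j)$. Rounds are independent, so given the pairs,
$$\mathbb EI_j=\mu_g/\mu_{g\wedge\lambda},\qquad \mathbb E[P_jI_j]=\mu_g.$$
If $g\le\lambda$, every point of $\Phi_j$ has $v\le\lambda$, and so $I_j=1$.

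The conditional mean of $\hat\gamma_i(\varphi)$ given the previous steps is thus $\hat\gamma_{i-1}(L_i\varphi)$, where
$$L_i\varphi(x)=\int G_i(x,z)\mathcal N_1(z-x)\mu_g(x,z)\varphi(z)\,dz.$$
Since $\gamma_i(\varphi)=\gamma_{i-1}(L_i\varphi)$, induction shows that the filter is proper.

Let $|\varphi|\le1$. Then $|L_i\varphi|\le H$ on $K$, and $Z\le H^{i-1}$. Split $\hat\gamma_i(\varphi)$ using $P_jI_j=P_j-P_j(1-I_j)$. The first part is an average of conditionally independent terms, with conditional variance at most $H^{2i}/N$. The second is bounded in absolute value by $H^iY$, where $Y=N^{-1}\sum_jP_j(1-I_j)\in[0,1]$. Furthermore,
$$\mathbb EY^2\le\mathbb EY\le\sup_{K\times K}(\mu_{g\wedge\lambda}-\mu_g)\le\eta(g).$$
So $v_i=\sup_{|\varphi|\le1}\operatorname{Var}\hat\gamma_i(\varphi)$ satisfies $v_0\le1/N$ and
$$v_i\le H^2v_{i-1}+2H^{2i}\{N^{-1}+\eta(g)\}.$$
This gives the bound on the MSE.

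Step F2 uses $N\lambda$ evaluations on average. By Lemma 1(a), a round of the audit with direct comparisons uses at most $CU\ell(N)$ on average. With stored centres, the two parts of Lemma 1 give at most $C\{\Lambda\varepsilon+1/\tau(\varepsilon)\}\ell(N)$. The version specified in Section 3.2 therefore uses at most $CU_*\ell(N)$.

If $\Phi$ has no point with $v\le\lambda$, the round decides every particle. Hence round $k$ takes place with probability at most $(1-e^{-\lambda})^{k-1}$, and this event is independent of the randomness in round $k$. The whole audit uses at most $Ce^\lambda U_*\ell(N)$ evaluations on average. ∎

### Appendix C: Two lemmas

**Lemma 2.** *Suppose that an algorithm has positive output $R$ on the inputs $g$ and $g'$, and that $g=g'$ outside a Borel set $S$. Then*
$$\mathbb E_g[R;\Xi(S)=0]=\mathbb E_{g'}[R;\Xi(S)=0]\le\mathbb E_{g'}R.$$

*Proof.* With the same seed, the two runs are identical until a point of $S$ is evaluated. The inequality uses $R\ge0$. ∎

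**Lemma 3.** *Let $Y,Y'$ take values in $\{0,1,\dots\}$, with $\mathbb E(1-p)^Y\le\mathbb E(1-p)^{Y'}$ for all $p\in(0,1)$. Then $\mathbb EY\ge\mathbb EY'$, and $\mathbb E\sqrt{\beta+Y}\ge\mathbb E\sqrt{\beta+Y'}$ for $\beta\ge0$. If $Y'$ is Poisson with random mean $M$, then $\mathbb E\sqrt{Y'}\ge\mathbb E[M/\sqrt{1+M}]$.*

*Proof.* The first two claims follow from
$$y=\lim_{\theta\downarrow0}\frac{1-e^{-\theta y}}\theta,\qquad \sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta y})\,\theta^{-3/2}d\theta,$$
by monotone convergence and Tonelli's theorem. For the third, $\mathbb E[\sqrt{Y'}\mid M]=M\,\mathbb E[(1+Y')^{-1/2}\mid M]$, and Jensen's inequality applies. ∎

### Appendix D: Proof of Theorem 2

**Partition.** Let $m=\lceil N^{1/d}\rceil$. Divide $K_0$ into $m^d$ half-open cubes $B$ of side $r=a/m$, and put $R_B=\hat\gamma_n(B)$. Assumptions i)–iii) and $0\le g\le\lambda$ give
$$c/N\le\gamma_n(B)\le C/N.$$
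Apply the bound on the MSE to $\varphi=\sum_B\pm1_B$ and average over independent signs. This gives $\sum_B\operatorname{Var}R_B\le1/N$, and hence
$$\sum_B\mathbb E_gR_B^2\le C/N.\tag{10}$$

The number of non-zero $R_B$ is at most the number of atoms. Two applications of Cauchy–Schwarz give
$$\gamma_n(K_0)^2\le\mathbb E_g[\text{number of atoms}]\sum_B\mathbb E_gR_B^2,$$
so $\mathrm{Cost}(g)\ge cN$. Since $r^{-d}\ge N$, we also have $\tau(r)\ge c\ell(N)/N$. If $U_*\tau(r)\le2$, then $U_*\ell(N)\le CN$ and the proof is complete. From now on assume $U_*\tau(r)>2$.

**Perturbations.** Let $\varepsilon=2^{-k}r$, where $k\ge1$ is the least integer for which $U_*\tau(\varepsilon)\le2$. Then $1/\tau(2\varepsilon)<U_*/2$, so (2) gives $\Lambda\varepsilon\ge U_*/4$.

Fix $B$ and divide it into half-open cubes $b$ of side $\varepsilon$. Define
$$\theta_b(y)=(2/\varepsilon)\operatorname{dist}(y,b^c).$$
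This function takes values in $[0,1]$, vanishes outside $b$, and has average $1/(d+1)$ over $b$. Put $u=\alpha U_*$, where the constant $\alpha\le1/16$ is chosen below.

For any collection $\mathcal S$ of the small cubes,
$$g'=g+u\sum_{b\in\mathcal S}\theta_b$$
belongs to $\mathcal G(U,\Lambda)$. Indeed, the sum equals the maximum of its terms. The perturbation is therefore at most $u\le U/2$, with Lipschitz constant at most $2u/\varepsilon\le\Lambda/2$.

Let $\mathbb M$ be the law on $[0,n]$ of Brownian motion started from $p_0$, weighted by $\prod_iG_i$. Let $Q_B$ be the probability measure proportional to $1\{w_n\in B\}e^{-\int g}\,\mathbb M(dw)$. Write $\tilde{\mathbb E}_B$ for expectation under $\mathrm P_g$ weighted by $R_B/\gamma_n(B)$, and set
$$J_b=u\int_{n-1/2}^n\theta_b(w_s)\,ds,\qquad M=\sum_b(1-e^{-J_b}).$$
By Lemma 2 and unbiasedness at $g'$, the weighted probability that $\Xi$ avoids every cube of $\mathcal S$ is at most $\mathbb E_{Q_B}\exp(-\sum_{b\in\mathcal S}J_b)$.

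Now include each $b$ in $\mathcal S$ independently with probability $p$. As $\Xi$ meets at most $\Xi(B)$ of the small cubes, averaging gives
$$\tilde{\mathbb E}_B(1-p)^{\Xi(B)}\le\mathbb E_{Q_B}\prod_b\{1-p(1-e^{-J_b})\}\le\mathbb E_{Q_B}e^{-pM}.$$
The right side is $\mathbb E(1-p)^{Y'}$ for $Y'$ Poisson with random mean $M$. By Lemma 3,
$$\tilde{\mathbb E}_B\sqrt{\Xi(B)}\ge\mathbb E_{Q_B}\big[M/\sqrt{1+M}\big].\tag{11}$$

**The size of $M$.** Suppose first that $w$ on $[n-1,n]$ is a Brownian bridge from $x\in K$ to $z\in B$, and put $Y_s=w_{n-s}$. Then $Y_s\sim\mathrm N(z+s(x-z),s(1-s)I)$. For $r^2\le s\le1/2$, every point of $B$ is within $(1+2D)\sqrt s$ of the mean. The density of $Y_s$ on $B$ is therefore at least $cs^{-d/2}$. Since $r\le1/2$,
$$\sum_b\mathbb EJ_b\ge cu\int_{r^2}^{1/2}r^ds^{-d/2}ds\ge c_1u\tau(r).$$

On $[0,1/2]$ the law of $Y$ has density $\mathcal N_{1/2}(x-Y_{1/2})/\mathcal N_1(x-z)\le C$ with respect to Brownian motion from $z$. For Brownian motion from any point, the time $O$ spent before $1/2$ in a cube of side $r'$ satisfies $\mathbb EO\le\tau(r')$. The Markov property then gives $\mathbb EO^2\le2\tau(r')\mathbb EO$. Applying this to $B$ and to each $b$,
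$$\mathbb EM^2\le Cu^2\tau(r)^2,\qquad \sum_b\mathbb EJ_b^2\le C_1u^2\tau(\varepsilon)\tau(r)\le2C_1\alpha\,u\tau(r).$$
The constants $c_1$ and $C_1$ do not depend on $\alpha$.

Choose $\alpha=\min\{1/16,\ c_1/(2C_1)\}$. As $1-e^{-J}\ge J-J^2/2$, we get $\mathbb EM\ge c_1u\tau(r)/2$. The Paley–Zygmund inequality yields
$$\mathrm P\{M\ge c_1u\tau(r)/4\}\ge c,\tag{12}$$
uniformly in $x$ and $z$.

Under $\mathbb M$ conditioned on $w_n\in B$, the last unit of the path is a mixture of such bridges. The density of $Q_B$ with respect to this law is at least $e^{-\lambda n}$. So (12) also holds under $Q_B$, with a smaller constant. Because $u\tau(r)>2\alpha$, (11) now gives
$$\big(\tilde{\mathbb E}_B\sqrt{\Xi(B)}\big)^2\ge cU_*\tau(r).$$

**Summation.** By Cauchy–Schwarz,
$$\mathbb E_g\Xi(B)\ \mathbb E_gR_B^2\ge\gamma_n(B)^2\big(\tilde{\mathbb E}_B\sqrt{\Xi(B)}\big)^2\ge cN^{-2}U_*\tau(r).$$
By (10), $\sum_B1/\mathbb E_gR_B^2\ge m^{2d}/\sum_B\mathbb E_gR_B^2\ge cN^3$. The cubes are disjoint, so
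$$\mathbb E_g\kappa\ge\sum_B\mathbb E_g\Xi(B)\ge cNU_*\tau(r)\ge cU_*\ell(N).$$
Together with $\mathrm{Cost}(g)\ge cN$, this proves the theorem. ∎

### Appendix E: Proof of Theorem 3

(a) Let $S$ be open. Put $\chi_k=\min\{1,k\operatorname{dist}(\cdot,S^c)\}$ and $g_k=g+\chi_k(U-g)\in\mathcal G(U)$. By dominated convergence,
$$\frac{\mu(g_k)}{\mu(g)}\to\mathbb E_{Q_g}\exp\Big\{-\int_0^t1_S(w_s)(U-g(w_s))\,ds\Big\}=\mathrm P(\Pi_g(S)=0).$$
Lemma 2 therefore gives
$$\tilde{\mathrm P}_g(\Xi(S)=0)\le\mathrm P(\Pi_g(S)=0).\tag{13}$$
Both configurations are finite, so (13) passes to decreasing intersections of open sets, that is, to all $G_\delta$ sets.

Mark each half-open dyadic cube of side $2^{-k}$ independently with probability $p$. Let $S$ be the intersection of $B$ with the union of the marked cubes, which is a $G_\delta$ set. Average (13) over the marks. The left side is at least $\tilde{\mathbb E}_g(1-p)^{\Xi(B)}$. Since the points of $\Pi_g$ are distinct, the right side tends to $\mathbb E(1-p)^{\Pi_g(B)}$ as $k\to\infty$. This proves the first claim. Lemma 3 then gives
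$$\tilde{\mathbb E}_g\Xi(B)\ge\mathbb E\Pi_g(B),\tag{14}$$
and (6) is the case $B=\mathbb R^d$.

(b) Sufficiency is immediate. Suppose that equality holds in (6) for all $g$. Applying (14) to an open set $S$ and to its complement shows that $\tilde{\mathbb E}_g\Xi(S)=\mathbb E\Pi_g(S)$ for all $g$. We use this at $g_k$:
$$\mathbb E_{g_k}[R;\Xi(S)>0]\le\mu(g_k)\,\mathbb E\Pi_{g_k}(S)\le U\int\!\!\int_0^t1_S(w_s)\{1-\chi_k(w_s)\}\,ds\,\mathbb M(dw)\to0.$$
By Lemma 2,
$$\mu(g_k)=\mathbb E_g[R;\Xi(S)=0]+\mathbb E_{g_k}[R;\Xi(S)>0].$$
So (13) is an equality for open sets, and hence for $G_\delta$ sets.

The Rényi–Mönch theorem states that the law of a simple point process is determined by its void probabilities on a dissecting ring (Daley and Vere-Jones, 2008, Section 9.2). Finite unions of half-open dyadic cubes form such a ring. Thus, under $\tilde{\mathrm P}_g$, the support of $\Xi$ has the law of $\Pi_g$. Since $\tilde{\mathbb E}_g\kappa=\mathbb E|\Pi_g|<\infty$, there are almost surely no repeated points under this law. ∎

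### Appendix F: Proofs of Theorems 4 and 5

**Theorem 4.** By Cauchy–Schwarz,
$$(\beta+\mathbb E_g\kappa)\,\mathbb E_gR^2\ge\mu(g)^2\big(\tilde{\mathbb E}_g\sqrt{\beta+\kappa}\big)^2.$$
Theorem 3(a) and Lemma 3 give (7).

For attainment let $e_\pm=\mathbb E(\beta+|\Pi_{g_0}|)^{\pm1/2}$. Draw $\Xi$ from the distribution with density $(\beta+\kappa)^{-1/2}/e_-$ relative to the law of $\Pi_{g_0}$, and return
$$R=\mu(g_0)\,e_-\sqrt{\beta+\kappa}\ \prod_{j=1}^\kappa\frac{U-g(\xi_j)}{U-g_0(\xi_j)}.$$
By (5) this is a GPE, and so it is proper. At $g=g_0$ we have $\beta+\mathbb E\kappa=e_+/e_-$ and $\mathbb ER^2=\mu(g_0)^2e_-e_+$. Hence the left side of (7) equals $e_+^2$. ∎

**Theorem 5.** Let each particle carry the concatenated bridges of its ancestral line, and let $\hat\Gamma$ be the final weighted measure on paths. Given its bridge, (3) has mean $\exp\{-\int(g\wedge\lambda)(W_s)\,ds\}$. The induction of Appendix B, applied to paths, therefore gives
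$$\mathbb E\hat\Gamma(dw)=e^{-\int(g\wedge\lambda)(w_s)ds}\,\mathbb M(dw),$$
with $\mathbb M$ as in Appendix D.

Given the run and $W^*$, the mean of $I$ is $\exp\{-\int(g-\lambda)^+(W^*_s)\,ds\}$. As $W^*$ is drawn from $\hat\Gamma/\hat\gamma_n(1)$,
$$\mathbb E[\hat\gamma_n(1)I]=\mathbb E\int e^{-\int(g-\lambda)^+(w_s)ds}\,\hat\Gamma(dw)=\gamma_n(1).$$
The Poisson process has $n(U-\lambda)$ points on average, and $I=1$ if $g\le\lambda$.

Conversely, if $g\le\lambda$ then $|\Pi_g|$ is Poisson with random mean at least $m_0=n(U-\lambda)$. By (7) with $\beta=0$ and Lemma 3,
$$(1+v)\,\mathbb E_g\kappa\ge m_0^2/(1+m_0)\ge m_0-1.\qquad∎$$

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010) Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B*, 72, 269–342.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Statist. Soc. B*, 68, 333–382.

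Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Caffo, B. S., Booth, J. G. and Davison, A. C. (2002) Empirical supremum rejection sampling. *Biometrika*, 89, 745–754.

Daley, D. J. and Vere-Jones, D. (2008) *An Introduction to the Theory of Point Processes*, vol. II, 2nd edn. Springer.

d'Eon, E. and Novák, J. (2021) Zero-variance transmittance estimation. *Eurographics Symposium on Rendering*.

Fearnhead, P., Papaspiliopoulos, O. and Roberts, G. O. (2008) Particle filters for partially observed diffusions. *J. R. Statist. Soc. B*, 70, 755–777. arXiv:0710.4245.

Fearnhead, P., Papaspiliopoulos, O., Roberts, G. O. and Stuart, A. (2010) Random-weight particle filtering of continuous time processes. *J. R. Statist. Soc. B*, 72, 497–512.

Jacob, P. E. and Thiery, A. H. (2015) On nonnegative unbiased estimators. *Ann. Statist.*, 43, 769–784.

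Jin, R., Singh, S. S. and Chopin, N. (2022) De-biasing particle filtering for a continuous time hidden Markov model with a Cox process observation model. arXiv:2206.10478.

Misso, Z., Li, Y. K., Burley, B., Teece, D. and Jarosz, W. (2023) Progressive null-tracking for volumetric rendering. *ACM SIGGRAPH Conference Proceedings*.

Vihola, M., Helske, J. and Franks, J. (2020) Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. *Scand. J. Statist.*, 47, 1339–1376.

Wagner, W. (1987) Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.*, 71, 21–33.

Wilson, D. B. (2000) Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications, 26. arXiv:math/9912225.
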